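\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SSCI}{\mathrm{SSCI}_{1-\alpha}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Proof of the Coverage of Sparsified Simultaneous Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coverage of bootstrap intervals after model selection is awkward to analyze because the model, the standard errors and the endpoints are all random. Zhu, Qin and Wang introduce sparsified simultaneous confidence intervals (SSCI) for the Gaussian linear model, and their main theorem says that the coverage tends to the nominal level. Does this theorem need the general theory of bootstrap consistency? We give a short proof that does without it. Apart from the chance of a wrong selection, the coverage error is at most the expected distance, over boxes, between the empirical law of the replicates and a normal law. The replicates are exactly normal given the resampling indices, so one variance calculation shows that this distance vanishes. The proof uses no central limit theorem, and its only design condition is that the true covariates are linearly independent. We also state the hypotheses that the original theorem leaves implicit, and separately extend it to a number of signals of order $\sqrt n$.
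\end{abstract}

\section{Introduction}

Simultaneous inference for a sparse regression has to deal with two sources of error, the choice of covariates and the estimation of their coefficients. \citet{dezeure} and \citet{zhangcheng} bootstrap the debiased Lasso and obtain an interval of positive width for every coefficient. \citet{zqw} instead bootstrap a selector followed by least squares, discard the most outlying replicates, and report the coordinatewise range of the rest. These are the sparsified simultaneous confidence intervals (SSCI). Related constructions based on ranks appear in \citet{besag} and \citet{mandel}.

For the validity of the residual bootstrap, the classical reference is \citet{freedman}, who works in the Mallows metric. \citet{liuyu} carry this approach over to estimators refitted after selection. Theorem 1 of \citet{zqw} says that the SSCI have asymptotically exact coverage. Its proof, the only one we know of, rests on Freedman's theorem.

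For the convergence of conditional laws, \citet{hoeffding} observes that it suffices to study two replicates jointly. \citet{bucher} develop this observation for the bootstrap. \citet{dumbgen} combine it with conditional normality to study the random projections of \citet{diaconis}. Conditioning on the bootstrap weights, rather than on the data, is used by \citet{csorgo}. We borrow these devices, and prove directly what we need of them.

This article contributes an elementary proof of the coverage theorem, based on two observations. First, the reported box contains at least a fraction $1-\alpha$ of the replicates, and it lies in a box whose interior contains at most that fraction. Hence the limits of the standard errors, the cutoff and the endpoints never have to be found. Second, a weighted sum of resampled Gaussian residuals is normal given the indices, and its conditional variance is a sum whose off-diagonal terms are uncorrelated. This replaces Freedman's theorem.

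Section \ref{sec:main} gives the procedure and the results and compares the two proofs. Section \ref{sec:conc} concludes. The complete proof of the coverage theorem is Section \ref{sec:proofs} of the supplementary material below. Sections \ref{sec:growing} and \ref{sec:examples} contain an extension and two examples, and that proof does not use them.

\section{Coverage in High-Dimensional Linear Models}\label{sec:main}

Let $\y=\X\bb^0+\eps$, where $\X\in\RR^{n\times p}$ is nonrandom, $\eps\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ and $\sigma>0$. Write $\cS_0$ for the support of $\bb^0$ and $s_0=|\cS_0|\ge1$. The submatrix $\X_{\cS_0}$ has full column rank, so that least squares on the true model is defined. The quantities $p$, $\X$, $\bb^0$ and $\sigma$ may vary freely with $n$.

\subsection{Sparsified Simultaneous Confidence Intervals}

Given a selector, a level $\alpha\in(0,1)$ and a number $B\ge2$ of replicates, the procedure of \citet{zqw} is as follows.

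\begin{description}
\item[Step 1:] Select a model $\tilde\cS$ and fit it by least squares, with zeros outside $\tilde\cS$. Call the estimate $\tilde\bb$ and the centered residuals $r_1,\dots,r_n$.
\item[Step 2:] Draw indices $I_{bi}$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Put $y^{(b)}_i=(\X\tilde\bb)_i+r_{I_{bi}}$ for $b\le B$ and $i\le n$.
\item[Step 3:] Select and refit on each $\y^{(b)}$, obtaining $\hat\cS^{(b)}$ and $\hat\bb^{(b)}$.
\item[Step 4:] Let $m_j$ and $\mathrm{SE}_j$ be the sample mean and standard deviation of the $j$th coordinates of the replicates. Score a point $z$ by $O(z)=\max_j|z_j-m_j|/\mathrm{SE}_j$, with $0/0=0$.
\item[Step 5:] Let $q$ be a $(1-\alpha)$-quantile of the scores of the replicates. Then $\SSCI$ is the smallest box containing all replicates with score at most $q$.
\end{description}

A \emph{box} is a product of intervals of any kind, possibly empty or unbounded. A $(1-\alpha)$-quantile is a number $q$ such that
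\begin{equation}\label{eq:quantile}
\#\{b:O(\hat\bb^{(b)})<q\}\le(1-\alpha)B\le\#\{b:O(\hat\bb^{(b)})\le q\}.
\end{equation}
Interpolated quantiles, for which these counts may be off by one, only add $1/B$ to the bound in Lemma \ref{lem:box}.

\subsection{Theoretical Properties}

The selector is assumed to find the true model with probability at least $1-2e^{-h(n)}$ each time it is run:
\begin{equation}\label{eq:select}
\PP(\tilde\cS\ne\cS_0)\le2e^{-h(n)},\qquad
\PP(\hat\cS^{(b)}\ne\cS_0\mid\tilde\cS=\cS_0)\le2e^{-h(n)}.
\end{equation}

\begin{theorem}[Zhu, Qin and Wang]\label{thm:main}
Let $s_0$ be fixed. Assume \eqref{eq:select}, and let $B\to\infty$ with $B=o(e^{h(n)})$. Then, for every $\alpha\in(0,1)$,
\[
\PP(\bb^0\in\SSCI)\longrightarrow1-\alpha\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{remark}
Three hypotheses of Theorem \ref{thm:main} are absent from the original statement but used in its proof. Lemma 1 of \citet{zqw} applies the selection probability to the bootstrap samples, which is the second half of \eqref{eq:select}. Their Lemma 2 assumes that $\X_{\cS_0}^T\X_{\cS_0}/n$ has a positive definite limit, which fixes $s_0$. Their final step treats the box as having bootstrap probability $1-\alpha$, which presumes $B\to\infty$. Section \ref{sec:examples} shows that the conclusion can fail if any one of the three is deleted. We need neither the limit of the Gram matrix nor the condition $h(n)/\log(n+1)\to\infty$ of their Lemma 2.
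\end{remark}

\begin{remark}
The original corollaries for the Lasso, the adaptive Lasso and SPSP substitute particular functions $h$. They follow in the same way whenever the selector satisfies \eqref{eq:select}. We do not verify \eqref{eq:select} for individual selectors. For the Lasso on bootstrap samples, see \citet[Lemma 1]{liuyu}.
\end{remark}

\citet{zqw} also mention the range $s_0=O(\sqrt{n/\log p})$ in a remark, although their proof does not treat a growing $s_0$. The following extension includes that range.

\begin{theorem}\label{thm:growing}
Theorem \ref{thm:main} remains true when $s_0$ varies with $n$, provided that $s_0=O(\sqrt n)$ and $B/s_0\to\infty$.
\end{theorem}

\subsection{Comparison with the Original Proof}

Both proofs begin by restricting to the event that all $B+1$ selections are correct. This reduction is due to \citet{zqw}, and we obtain it from a union bound.

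The original proof then quotes Freedman's theorem for the conditional limit law of a replicate. Behind that theorem lie the convergence of the residual distribution in the Mallows metric, a coupling, and a central limit theorem. Here the variance calculation in Lemma \ref{lem:normal} takes the place of all three.

Finally, the original proof appeals to the symmetry of the limit law, treating the endpoints as nonrandom numbers that enclose probability $1-\alpha$. It does not analyze Steps 4 and 5. To justify this by finding the limit of the box, one would prove convergence of the bootstrap means, the standard errors, the quantile $q$ and the extreme retained replicates. The single line \eqref{eq:sandwich} below makes these four arguments unnecessary, and it allows tied scores.

\section{Conclusion}\label{sec:conc}

The coverage theorem follows from the independence of estimates and residuals, an inequality for nested boxes, and a variance calculation. The first and last of these use the normal errors of the model, so other error laws would call for a further argument. The inequality uses little about the score beyond the fact that its sublevel sets are boxes, and it may be useful for other trimming rules.

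\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Technical Proofs}\label{sec:proofs}

Write $s=s_0$ and $\xi=\eps/\sigma$. Factor $\sigma(\X_{\cS_0}^T\X_{\cS_0})^{-1}\X_{\cS_0}^T=DA$, where $D$ is positive diagonal and the rows of $A\in\RR^{s\times n}$ have unit length. Let $H$ and $J$ be the orthogonal projections onto the column space of $\X_{\cS_0}$ and onto the constant vectors. The standardized residuals and replicates of the true model are
\[
e=(\mathbf I-J)(\mathbf I-H)\xi,\qquad Z_b=A(e_{I_{b1}},\dots,e_{I_{bn}})^T.
\]
They are defined whatever the selector does. Let $\mu$ be the empirical law of $Z_1,\dots,Z_B$, let $\gamma=N(0,AA^T)$, and put
\[
\Delta=\sup_{\text{boxes }R\subset\RR^s}|\mu(R)-\gamma(R)|.
\]
The marginals of $\gamma$ are standard normal, so the boundary of every box is $\gamma$-null.

\begin{lemma}\label{lem:box}
Under \eqref{eq:select}, $\;|\PP(\bb^0\in\SSCI)-(1-\alpha)|\le2(B+1)e^{-h(n)}+\EE\Delta$.
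\end{lemma}

\begin{proof}
Apply Steps 4 and 5 to $Z_1,\dots,Z_B$, obtaining a score $O$, a cutoff $q$ and a box $C$. Outside an event of probability at most $2(B+1)e^{-h(n)}$, all $B+1$ selections are correct. In that case every estimate vanishes off $\cS_0$, and
\[
\hat\bb^{(b)}_{\cS_0}=\bb^0_{\cS_0}+D(A\xi+Z_b).
\]
Shifting and rescaling coordinates does not change the scores, so $\bb^0\in\SSCI$ if and only if $-A\xi\in C$.

Since $A(\mathbf I-H)=0$, the normal vector $-A\xi\sim\gamma$ is independent of $e$ and the indices, and hence of $C$. Thus $\PP(-A\xi\in C)=\EE\gamma(C)$, and it remains to show that $|\gamma(C)-(1-\alpha)|\le\Delta$.

If some coordinate of $Z_b$ is the same for all $b$, then $\Delta=1$ and there is nothing to prove. Otherwise $\{z:O(z)\le q\}$ is a box containing $C$, with interior $K=\{z:O(z)<q\}$. By \eqref{eq:quantile}, $\mu(K)\le1-\alpha\le\mu(C)$. Therefore
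\begin{equation}\label{eq:sandwich}
1-\alpha-\Delta\le\mu(C)-\Delta\le\gamma(C)\le\gamma(K)\le\mu(K)+\Delta\le1-\alpha+\Delta,
\end{equation}
as required.
\end{proof}

\begin{lemma}\label{lem:normal}
If $s$ and $m$ are fixed and $AA^T\to\Gamma$, then $(Z_1,\dots,Z_m)$ converges in law to $m$ independent $N(0,\Gamma)$ vectors.
\end{lemma}

\begin{proof}
Fix $t_1,\dots,t_m\in\RR^s$, stack the vectors $A^Tt_b$ into $w\in\RR^{mn}$, and relabel the indices as $I_1,\dots,I_{mn}$. Let $Q$ be the covariance matrix of $e$. Given the indices, $\sum_bt_b^TZ_b=\sum_kw_ke_{I_k}$ is centered normal with variance
\[
V=\sum_kw_k^2Q_{I_kI_k}+2\sum_{k<l}w_kw_lQ_{I_kI_l}.
\]
The eigenvalues of $Q=(\mathbf I-J)(\mathbf I-H)(\mathbf I-J)$ lie in $[0,1]$, and at least $n-s-1$ of them equal $1$. So $1-Q_{I_kI_k}$ is nonnegative with mean at most $(s+1)/n$. The variables $Q_{I_kI_l}$, $k<l$, have second moment $\tr(Q^2)/n^2\le1/n$. They are orthogonal, because in a product of two of them some index occurs only once, and every row of $Q$ sums to zero. Hence
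\[
\EE\bigl|V-\|w\|^2\bigr|\le\|w\|^2\Bigl(\frac{s+1}{n}+\sqrt{\frac2n}\Bigr).
\]
Since $\|w\|^2\to\sum_bt_b^T\Gamma t_b$, the joint characteristic function $\EE\exp(-V/2)$ tends to $\prod_b\exp(-t_b^T\Gamma t_b/2)$. L\'evy's continuity theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:box}, it suffices to show that $\EE\Delta\to0$. The entries of $AA^T$ lie in $[-1,1]$, so by arguing along subsequences we may assume $AA^T\to\Gamma$. The law $\gamma_\infty=N(0,\Gamma)$ may be singular, but its marginals are standard normal, so it too gives no mass to boundaries of boxes.

Fix a box $R$ and put $f=\mathbf 1_R-\gamma_\infty(R)$. The $Z_b$ are exchangeable, so Lemma \ref{lem:normal} with $m=2$ gives
\[
\EE\{\mu(R)-\gamma_\infty(R)\}^2\le\frac1B+|\EE f(Z_1)f(Z_2)|\longrightarrow0.
\]
Also $\gamma(R)\to\gamma_\infty(R)$, and so $\EE|\mu(R)-\gamma(R)|\to0$.

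P\'olya's grid argument makes this uniform. Let $\Phi$ be the standard normal distribution function, and let $\mathcal R_k$ be the finite family of boxes with endpoints among $\Phi^{-1}(l/k)$, $0\le l\le k$. Rounding endpoints inward and outward places any box between two members of $\mathcal R_k$ whose $\gamma$-masses differ by at most $2s/k$. Consequently
\[
\EE\Delta\le\frac{2s}{k}+\sum_{R\in\mathcal R_k}\EE|\mu(R)-\gamma(R)|.
\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\section{A Growing Number of Signals}\label{sec:growing}

Lemma \ref{lem:box} holds for every $s$, so Theorem \ref{thm:growing} needs only another bound on $\EE\Delta$. In this section alone we use three standard inequalities.
\begin{enumerate}
\item[(a)] If $\mu$ is the empirical law of $B$ independent draws from a law $\nu$ on $\RR^s$, then $\EE\sup_R|\mu(R)-\nu(R)|\le c\sqrt{s/B}$, where $R$ ranges over boxes and $c$ is absolute. This is \citet[Theorem 8.3.23]{vershynin}, since boxes have VC dimension $2s$.
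\item[(b)] If $Y\in\RR^k$ is centered normal with unit variances, then $\PP(Y\le y+t\mathbf 1)-\PP(Y\le y)\le t(\sqrt{2\log k}+2)$ for all $y\in\RR^k$ and $t>0$. This is Nazarov's inequality \citep{nazarov,cck}.
\item[(c)] If $\xi$ is a standard normal vector and $f$ is Lipschitz, then $\Var f(\xi)\le\EE\|\nabla f(\xi)\|^2$. This is the Gaussian Poincar\'e inequality \citep[Section 3.7]{blm}.
\end{enumerate}
The coupling below follows \citet{freedman}, and the use of (c) for the empirical law of dependent variables follows \citet{bobkov}.

Let $\hat F$ be the empirical distribution function of $e_1,\dots,e_n$. For $U$ uniform on $(0,1)$ and independent of $\xi$, put $e^*=\hat F^{-1}(U)$, $\zeta=\Phi^{-1}(U)$ and $\eta=\zeta-e^*$.

\begin{lemma}\label{lem:couple}
If $s=O(\sqrt n)$, then $\EE\eta^4=O(n^{-4/7}\log^5n)$.
\end{lemma}

\begin{proof}
Take $n$ large, and set $\tau=n^{-1/7}$ and $L=\log n$. The distribution function $F=\EE\hat F$ of $e^*$ is the average of those of $N(0,Q_{ii})$. We first check that
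\begin{equation}\label{eq:bias}
F(y)\le\Phi(y+\tau)\qquad\text{for }y\le2L.
\end{equation}
For $y<0$ this follows from $Q_{ii}\le1$. Let $0\le y\le2L$. Since $\sum_i(1-Q_{ii})\le s+1$, all but a fraction $\rho=O(n^{-1/4})$ of the indices have $Q_{ii}\ge1-n^{-1/4}$, and for these $y/\sqrt{Q_{ii}}\le y+\tau/2$. The normal hazard rate exceeds $1/2$ on $[0,\infty)$, so
\[
1-F(y)\ge(1-\rho)\{1-\Phi(y+\tau/2)\}\ge(1-\rho)e^{\tau/4}\{1-\Phi(y+\tau)\}.
\]
As $\rho=o(\tau)$, this proves \eqref{eq:bias}.

Now fix $x\le L+1$. Let $g(u)$ equal $1$ for $u\le x$, $1-(u-x)^2/\tau^2$ for $x\le u\le x+\tau$, and $0$ afterward. Put $T=n^{-1}\sum_ig(e_i)\ge\hat F(x)$ and $d=F(x+\tau)-\EE T>0$. We have $(g')^2=4(1-g)/\tau^2$ on $(x,x+\tau)$, and $\xi\mapsto e$ is a linear contraction. Hence (c) gives $\Var T\le4d/(n\tau^2)$. Using \eqref{eq:bias} and $(u-d)_+\le u^2/(4d)$, we obtain
\[
\PP(e^*\le x,\ \zeta>x+2\tau)=\EE\{\hat F(x)-\Phi(x+2\tau)\}_+\le\EE(T-\EE T-d)_+\le\frac1{n\tau^2}.
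\]
Summing over the multiples $x$ of $\tau$ in $[-L,L+1]$ gives $\PP(\eta>3\tau,\ |e^*|\le L)=O(L/(n\tau^3))$. The same bound holds for $-\eta$, by the symmetry $(\xi,U)\mapsto(-\xi,1-U)$. Finally, $|e^*|$ is stochastically smaller than $|\zeta|$, so the event $\max(|e^*|,|\zeta|)>L$ contributes at most $32\,\EE(\zeta^4;|\zeta|>L)=o(1/n)$ to $\EE\eta^4$. Altogether,
\[
\EE\eta^4\le(3\tau)^4+(2L)^4\,O\bigl(L/(n\tau^3)\bigr)+o(1/n)=O(n^{-4/7}\log^5n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growing}]
Given $\xi$, the $Z_b$ are independent with a common law $\nu$. Using $n$ independent uniform variables, form vectors $\mathbf e^*$, $\boldsymbol\zeta$ and $\boldsymbol\eta=\boldsymbol\zeta-\mathbf e^*$ as above. Given $\xi$, we have $A\mathbf e^*\sim\nu$ and $A\boldsymbol\zeta\sim\gamma$. The entries of $\boldsymbol\eta$ are conditionally independent, and conditionally centered because $\sum_ie_i=0$. Since the rows of $A$ have unit length, expanding the fourth power gives $\EE(A\boldsymbol\eta)_j^4\le3\EE\eta^4$.

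By (b) applied to $(A\boldsymbol\zeta,-A\boldsymbol\zeta)$, moving all faces of a box outward, or all inward, by $t$ changes its $\gamma$-mass by at most $t(\sqrt{2\log(2s)}+2)$. Together with (a) and Markov's inequality for $\|A\boldsymbol\eta\|_\infty$, this yields
\[
\EE\Delta\le c\sqrt{\frac sB}+\frac{3s\,\EE\eta^4}{t^4}+t\bigl(\sqrt{2\log(2s)}+2\bigr).
\]
Take $t=1/\log n$. By Lemma \ref{lem:couple} the middle term is $O(n^{-1/14}\log^9n)$, and the other two terms also tend to zero. Now apply Lemma \ref{lem:box}.
\end{proof}

\section{Additional Examples}\label{sec:examples}

\begin{example}[Too few replicates]
Let the columns of $\X_{\cS_0}$ be orthogonal, so that $AA^T=\mathbf I$, and let the selector always return $\cS_0$. Then \eqref{eq:select} holds for every $h$. Fix $s$ and $B$. By Lemma \ref{lem:normal} and the independence noted in Lemma \ref{lem:box}, the vectors $-A\xi,Z_1,\dots,Z_B$ converge jointly to independent standard normal vectors. Coverage fails if $-A\xi$ is strictly the largest or the smallest of them in some coordinate. Hence
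\[
\limsup_{n\to\infty}\PP(\bb^0\in\SSCI)\le\Bigl(\frac{B-1}{B+1}\Bigr)^{s}.
\]
This is below $1-\alpha$ for small $\alpha$, so the condition $B\to\infty$ cannot be deleted. With $s=B^2$ the bound tends to zero as $B$ grows. Letting $B\to\infty$ slowly enough with $n$ then gives coverage tending to zero, so $s_0$ cannot be left unrestricted either.
\end{example}

\begin{example}[A selector that fails only on bootstrap samples]
Let $s_0=1$ and $B=h(n)=n$. Let $\mathcal N$ be the set of vectors $\X_{\cS_0}\theta+v$, where $\theta\in\RR$ and $v$ has at most $n-2$ distinct entries. This is a finite union of proper subspaces of $\RR^n$. The selector that returns the empty model on $\mathcal N$ and $\cS_0$ elsewhere therefore has $\PP(\tilde\cS=\cS_0)=1$. However, $\y^{(b)}\in\mathcal N$ unless at least $n-1$ of its indices are distinct, which has probability at most $n^2\,n!/n^n=o(1/B)$. With probability tending to one, every replicate is zero and $\bb^0$ is not covered. So the second half of \eqref{eq:select} cannot be deleted.
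\end{example}

\end{document}
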